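# Arbitrary local dynamics of rigid particles in Stokesian peristaltic pumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A peristaltic wave of fixed shape induces an autonomous differential equation for the positions and orientations of the rigid particles that it carries. We prove that this equation is locally arbitrary, up to a rescaling of time. Consider any configuration of finitely many smooth, non-touching, force- and torque-free particles in a planar periodic channel. By finely corrugating the inextensible walls at fixed volume, one can prescribe the Taylor polynomial of the equation at that configuration, to any order and up to a small positive factor. In particular, the configuration can be carried at the wave speed as an exponentially stable formation, without feedback, and a single non-circular particle can move on a strange attractor. An analogous theorem holds for steady flow in any smooth three-dimensional container, driven through a small boundary patch near which finitely many obstacles are fixed. The proof uses shape sensitivities to show that, for a suitable wall, the attainable Taylor polynomials are closed under multiplication by certain dissipation functions. The results concern a small neighborhood of the configuration, and we estimate neither its size nor the power required.

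## 1. Introduction

A peristaltic wave can enclose a bolus of fluid that travels with it [20]. Wave shapes that pump fluid with little power were computed in [25, 1]. Bonnet, Liu, Veerapaneni and Zhu [2] extended these computations to a rigid particle with a prescribed net displacement, and found boluses that carry it at the wave speed. Their constraint concerns one initial position and a finite time. Reliable transport requires more: the wave should return displaced particles to their places, preferably several at once. This leads to the question of which particle dynamics a wall shape can produce.

There are reasons to expect severe restrictions. Tracers preserve volume and have no attractors. By Faxén's law, the same is true of the center of a sphere in an unbounded Stokes flow. Reversibility excludes attraction in fore–aft symmetric geometries. Finally, a planar wall is described by functions of one variable, whereas the particles may have any number of degrees of freedom.

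Existing methods for positioning several particles use time-dependent forcing [19] or feedback [21], and the controllability results [6, 24] also use time-dependent controls. The closest work on steady flow concerns particular geometries. Uspal, Eral and Doyle [23] found self-focusing of asymmetric particles in shallow channels. Liu, Das and Hilgenfeldt [14] found attracting points and cycles for a sphere in asymmetric eddies, using a model of the wall interaction. The influence of particle shape on instantaneous velocities is studied in [5, 16]. We know of no earlier theorem giving stable steady traps for general shapes or numbers of particles.

We show that, for the exact Stokes interaction of smooth non-touching particles, there is no local restriction of finite order. One planar wave realizes any prescribed Taylor polynomials, up to a common time scale, at any finite set of configurations (Theorem 1). This gives stable formations, traps that discriminate between particles, and chaotic attractors (Corollary 3). Theorem 2 is a three-dimensional counterpart for boundary-driven flow with fixed obstacles.

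The proof rests on the two quantities in the optimization problem of [2], particle velocity and dissipation. We first allow an arbitrary wall slip, and choose a wall that maximizes the dimension of the space of attainable Taylor polynomials. Maximality forces this space to be closed under multiplication by the dissipation of every slip with vanishing Taylor polynomial. These dissipation functions generate all polynomials, so the space is full. An explicit corrugation then reproduces the slip with an inextensible wall. Jet realization as a route to complicated dynamics follows Poláčik [18], and domain perturbation as a source of generic properties is developed by Henry [8].

Section 2 formulates the problem and states the results. Section 3 collects the sensitivity formulas. Section 4 treats prescribed boundary velocities, and Section 5 passes to peristaltic waves. Section 6 concludes, and Appendix A proves the auxiliary lemmas.

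## 2. Problem formulation

### 2.1. Geometry and wall motion

We work in the wave frame, with wavelength, wave speed and viscosity scaled to one. A *channel* is the open region $\Omega\subset(\mathbb R/\mathbb Z)\times\mathbb R$ between two disjoint smooth simple closed curves $\Gamma^\pm$, each going once around the cylinder. Let $\ell^\pm$ be their lengths and $\tau$ the unit tangent for the leftward orientation. As in [2], inextensibility and the no-slip condition give
$$u=\ell^\pm\tau\quad\text{on }\Gamma^\pm.\tag{1}$$
A *container* is a smooth bounded connected open set $\Omega\subset\mathbb R^3$. In both cases $\Gamma=\partial\Omega$, and $\Omega$ includes the space occupied by particles. The unit normal $n$ points out of the fluid.

**Rigid particles.** A *load* $\omega$ is a nonempty finite union of smooth connected open sets, the particles, with disjoint closures in $\Omega$ and with $\Omega\setminus\overline\omega$ connected. We write $\gamma=\partial\omega$. A *rigid velocity* on $\omega$ is a field that is an infinitesimal rigid motion on each particle.

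Small independent rigid displacements of the particles produce sets $\omega(q)$, with smooth coordinates $q\in\mathbb R^m$ and $\omega(0)=\omega$. Rotations that preserve a particle are not counted. In the plane, a disc therefore contributes two coordinates and any other particle three. A rigid velocity $\rho$ on $\omega(q)$ determines $\dot q=\pi_q\rho$. The linear map $\pi_q$ is onto, and its kernel consists of the rigid velocities tangent to $\partial\omega(q)$.

### 2.2. Forward problem

Let $D[u]$ be the strain rate and $\sigma[u]$ the stress, and set
$$a(u,v)=\int_\Omega2D[u]:D[v],\qquad \mathcal V_q=\{v\in H_0^1(\Omega):\operatorname{div}v=0,\ D[v]=0\text{ in }\omega(q)\}.$$
Let $g$ be a smooth boundary velocity with zero flux through each component of $\Gamma$. The forward solution $u_g=u_g(q)$ is the unique divergence-free field that equals $g$ on $\Gamma$, is rigid on $\omega(q)$, and satisfies
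$$a(u_g,v)=0\qquad\forall v\in\mathcal V_q.$$
This is the weak form of the Stokes problem with force- and torque-free particles, the pressure being periodic in a channel. The equation of motion and the dissipation are
$$\dot q=X_g(q):=\pi_qu_g(q),\qquad E_g(q):=a(u_g,u_g).$$
For the peristaltic data (1), we write $X_\Omega$ in place of $X_g$.

### 2.3. Main results

Fix a channel or container $\Omega_0$ and distinct loads $\omega^1,\dots,\omega^N$ in it. They are alternative contents of the same device, and may overlap one another. A superscript $\nu$ refers to the load $\omega^\nu$, which has $m_\nu$ coordinates.

Given $\eta>0$, call a channel *admissible* if it contains the closures of the loads, has the same area as $\Omega_0$, and has each wall in the open $\eta$-neighborhood of the corresponding wall of $\Omega_0$.

**Theorem 1.** *Let $\Omega_0$ be a channel, $\eta>0$ and $k\ge0$.*

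*(a) Let $Y^\nu$ be polynomial vector fields on $\mathbb R^{m_\nu}$. For every sufficiently small $\kappa>0$, there is an admissible channel $\Omega$ such that*
$$X^\nu_\Omega(q)=\kappa Y^\nu(q)+O(|q|^{k+1}),\qquad\nu=1,\dots,N.$$

*(b) Let $Z^\nu$ be $C^k$ vector fields on the closed unit balls of $\mathbb R^{m_\nu}$, and let $\varepsilon>0$. There are an admissible channel $\Omega$ and $\kappa,\delta>0$ such that*
$$\big\|(\kappa\delta)^{-1}X^\nu_\Omega(\delta\,\cdot)-Z^\nu\big\|_{C^k}<\varepsilon,\qquad\nu=1,\dots,N.$$

*If $\Omega_0$ is straight, the walls of $\Omega$ can be taken to be graphs over the channel axis.*

**Theorem 2.** *Let $\Omega_0$ be a container, $U$ a sufficiently small ball centered on $\partial\Omega_0$, and $k\ge0$. One can remove finitely many disjoint closed ellipsoids from $\Omega_0\cap U$ so that the resulting container has the following property. For any polynomial vector fields $Y^\nu$, there is a smooth zero-flux velocity $g$, supported in $\partial\Omega_0\cap U$, with*
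$$X_g^\nu(q)=Y^\nu(q)+O(|q|^{k+1}),\qquad\nu=1,\dots,N.$$
*Theorem 1(b) also holds for $X_g$, with $\kappa=1$ and with ellipsoids and $g$ that depend on the targets and on $\varepsilon$.*

**Corollary 3.** *In either setting, one device can make each of the given loads an exponentially attracting or an exponentially repelling equilibrium, according to any prescribed choice. Moreover, for a load with $m$ coordinates, every compact hyperbolic attractor of a smooth flow in $\mathbb R^m$ occurs, up to orbit equivalence, in some such device.*

*Proof.* For the first statement, take $k=1$ and $Y^\nu(q)=\mp q$. The second follows from $C^1$ approximation and the structural stability of hyperbolic attractors [10]. ∎

An equilibrium in a channel travels at the wave speed. Thus a wave can capture a disc while repelling a slightly larger disc from the same position. The suspended Plykin attractor embeds in $\mathbb R^m$ for $m\ge3$, so chaotic attractors occur for one non-circular particle and for two discs.

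**Remark 4.** If a channel and a load are both invariant under $x_1\mapsto-x_1$, this reflection sends $X_\Omega$ to $-X_\Omega$. The load is then not asymptotically stable. This applies to a symmetrically placed particle in a fore–aft symmetric bolus, such as those reported in [2].

## 3. Shape sensitivities

### 3.1. Dependence on the particles and the wall

For $i=1,\dots,m$, define the adjoint state $\hat u^i(q)\in\mathcal V_q$ by
$$a(\hat u^i,v)=-(\pi_qv)_i\qquad\forall v\in\mathcal V_q.$$
We write $\hat u=(\hat u^i)_i$, so that a scalar expression linear in $\hat u$ is a vector field in $q$. Let $K\subset\Omega$ be a small compact neighborhood of $\overline\omega$. In this section, a channel may also have one convex corner away from the support of $g$. The next two lemmas are proved in Appendix A.1.

**Lemma 5.** *The functions $X_g,E_g$, and the restrictions of $u_g,\hat u$ to $\Omega\setminus K$, depend smoothly on $q$ near $0$, the latter in $H^1$. The $q$-derivatives of $X_g$, $u_g$ and $\hat u$ of each positive order are bounded by $C(1+\|u_g(0)\|_{H^1(K)})$. The constant and the range of $q$ are uniform over domains that contain $K$ and lie in a fixed bounded set.*

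In particular, the $q$-derivatives of $u_g$ and $\hat u$ are Stokes flows away from the load.

**Lemma 6.** *Let the walls of the channels $\Omega_j$ lie within distance $o(1)$ of those of $\Omega$. Suppose that the particle-free flows with data $g_j$ converge in $H^1(K)$ to the particle-free flow in $\Omega$ with data $g$. Then $X_{g_j}\to X_g$ in $C^\infty$ on a fixed neighborhood of $0$. The hypothesis on the flows holds if $g_j=g$ and the channels coincide near the support of $g$.*

### 3.2. Derivatives of particle velocity and dissipation

For a Stokes flow $v$ defined near the support of $g$, set $\Lambda_gv=\int_\Gamma\sigma[v]n\cdot g$. Let $f_s$ and $\hat f_s$ be the $\tau$-components of the tractions of $u_g$ and $\hat u$ on a channel wall. Let $h_s[g]$ be the tangential part of the traction of $u_g(0)$ on $\gamma$.

**Proposition 7.** *We have*
$$X_g=\Lambda_g\hat u,\qquad a(u_g,u_{\tilde g})=\Lambda_{\tilde g}u_g.\tag{2}$$
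*If a channel is deformed by the flow of a smooth field $\theta$, supported away from the load, the corner and the support of $g$, then*
$$\frac{d}{dt}\Big|_{t=0}X_g=-\int_\Gamma f_s\hat f_s\,\theta\cdot n,\tag{3}$$
*and this identity may be differentiated in $q$. If $u_g(0)=0$ on $\omega$, then for each rigid velocity $\rho$,*
$$dE_g(0)\,\pi_0\rho=-\int_\gamma|h_s[g]|^2\,\rho\cdot n.\tag{4}$$

Formula (3) is an instantaneous form of the net-motion sensitivity of [2], for a part of the wall at rest. Formula (4) is essentially Pironneau's [17].

*Proof.* Write $u_g=G+v$, where $G$ is a divergence-free lifting of $g$ supported near $\Gamma$ and $v\in\mathcal V_q$. Then $0=a(\hat u,u_g)=\Lambda_g\hat u-X_g$. The same decomposition of $u_{\tilde g}$ gives the second identity in (2).

The transformation used for Lemma 5 also gives joint smoothness in $(t,q)$. On a wall at rest, $\partial_nu_g=f_s\tau$. The Eulerian shape derivative of $u_g$ therefore solves the forward problem with data $-(\theta\cdot n)f_s\tau$, and (2) yields (3).

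For (4), let $w(q)$ be the flow with data $g$ and with the particles held fixed at $\omega(q)$. Its dissipation $\Lambda_gw(q)$ is smooth, is at least $E_g(q)$, and equals $E_g(0)$ at $q=0$. The two functions thus have the same differential there. The Eulerian derivative $w'$ vanishes on $\Gamma$ and equals $-(\rho\cdot n)h_s[g]$ on $\gamma$. Reciprocity gives $\Lambda_gw'=\int_\gamma h_s[g]\cdot w'$, which is (4). ∎

## 4. Realization by prescribed boundary velocities

### 4.1. An algebraic criterion

Let $\mathcal J^\nu$ be the algebra of Taylor polynomials of degree at most $k$ on $\mathbb R^{m_\nu}$, with truncated multiplication. Set
$$\mathcal J=\prod_\nu\mathcal J^\nu,\qquad\mathcal M=\prod_\nu(\mathcal J^\nu)^{m_\nu}.$$
Square brackets denote the Taylor polynomials in $q$ at all the loads. Thus $[E_g]\in\mathcal J$ and $[X_g]\in\mathcal M$, and $\mathcal M$ is a $\mathcal J$-module.

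Let $S\subset\Omega$ be a connected Lipschitz open set at positive distance from the loads. Let $\mathcal G$ be an infinite-dimensional space of boundary velocities supported in the relative interior of $\partial S\cap\Gamma$. Put
$$Ag=[X_g],\qquad W=A\mathcal G.$$
For a linear form $P$ on $\mathcal M$ and $g\in\mathcal G$, define the matrix
$$B(x,y)=P\big[\hat u(x)\otimes u_g(y)+u_g(x)\otimes\hat u(y)\big],\qquad x,y\in S,\tag{5}$$
where $P$ acts entry by entry.

**Proposition 8.** *Assume the following.*

- *(H1) If a Stokes flow $v\in H^1(S)$ vanishes on $\partial S\cap\Gamma$ and $\Lambda_gv=0$ for all $g\in\mathcal G$, then $v=0$.*
- *(H2) $B=0$ on $S\times S$ whenever $P$ annihilates $W$ and $Ag=0$.*

*Then $W=\mathcal M$.*

*Proof.* Let $\mathcal G_0$ consist of the $g\in\ker A$ such that $u_g^\nu(0)=0$ on $\omega^\nu$ for all $\nu$. It has finite codimension in $\mathcal G$. The set
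$$\mathcal A=\{\phi\in\mathcal J:\phi W\subset W\}$$
is a subalgebra containing $1$. We show that it equals $\mathcal J$.

*Step 1: $[E_g]\in\mathcal A$ for $g\in\mathcal G_0$.* Let $\tilde g\in\mathcal G$ and let $P$ annihilate $W$. Apply $\Lambda_{\tilde g}$ in $x$ and $\Lambda_g$ in $y$ to $B=0$. By (2),
$$P\big[X_{\tilde g}E_g+a(u_g,u_{\tilde g})X_g\big]=0.$$
The second term vanishes because $[X_g]=0$. Hence $[E_g][X_{\tilde g}]\in W$.

*Step 2: for each load, the differentials $dE_g(0)$, $g\in\mathcal G_0$, span the cotangent space.* Let $\xi\in H^{1/2}(\gamma)$ be tangential. Let $v_\xi$ be the Stokes flow in $\Omega\setminus\overline\omega$ that vanishes on $\Gamma$, equals $\xi$ plus a rigid velocity on $\gamma$, and exerts no force or torque on any particle. Reciprocity gives
$$\int_\gamma h_s[g]\cdot\xi=\Lambda_gv_\xi.$$
If this vanishes for all $g\in\mathcal G$, then $v_\xi=0$ by (H1) and analyticity. In that case $\xi$ is the trace of a rigid velocity. Since $\mathcal G_0$ has finite codimension, the space
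$$\mathcal Z=\Big\{\xi:\int_\gamma h_s[g]\cdot\xi=0\ \ \forall g\in\mathcal G_0\Big\}$$
is finite-dimensional. Equivalently, the closure of $h_s[\mathcal G_0]$ has finite codimension among tangential fields in $H^{-1/2}(\gamma)$.

Suppose that $dE_g(0)\pi_0\rho=0$ for all $g\in\mathcal G_0$. Polarizing (4) shows that $(\rho\cdot n)h_s[\mathcal G_0]\subset\mathcal Z$. Multiplication by the smooth function $\rho\cdot n$ therefore has finite rank on tangential fields in $H^{-1/2}(\gamma)$. This forces $\rho\cdot n=0$, that is, $\pi_0\rho=0$.

*Step 3: if $\nu\ne\mu$, then $E_g^\nu(0)\ne E_g^\mu(0)$ for some $g\in\mathcal G_0$.* We adapt Schiffer's uniqueness argument [3]. All flows in this step are taken at $q=0$. After exchanging the indices if necessary, $\omega^\nu\setminus\overline{\omega^\mu}$ is nonempty.

If the claim fails, polarization gives $\Lambda_{\tilde g}(u_g^\nu-u_g^\mu)=0$ for all $g,\tilde g\in\mathcal G_0$. Imposing finitely many further linear conditions, we find a nonzero $g\in\mathcal G_0$ for which this holds for all $\tilde g\in\mathcal G$. By (H1) and analyticity, $u_g^\nu=u_g^\mu$ in the component $\Omega'$ of $\Omega\setminus\overline{\omega^\nu\cup\omega^\mu}$ that contains $S$.

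Both fields are locally Lipschitz and vanish on their own loads, so $u_g^\mu=0$ on $\partial\Omega'\cap\Omega$. Each component of $\Gamma$ has a collar that either lies in $\Omega'$ or is disjoint from it. In the second case $g=0$ on that component. Consequently $v=u_g^\mu\mathbf 1_{\Omega\setminus\Omega'}$ belongs to $\mathcal V_0^\mu$, and
$$a(v,v)=a(u_g^\mu,v)=0.$$
Thus $u_g^\mu$ vanishes on $\omega^\nu\setminus\overline{\omega^\mu}$, and by analyticity on its whole fluid domain. This contradicts $g\ne0$.

*Step 4: conclusion.* Fix $\nu$. By Steps 1 and 3, for each $\mu\ne\nu$ there is an element of $\mathcal A$ with constant term $1$ at $\nu$ and $0$ at $\mu$. Let $e$ be the product of their $(k+1)$-th powers. Then $1-(1-e)^{k+1}\in\mathcal A$ is the unit of the factor $\mathcal J^\nu$. By Step 2, $\mathcal A$ also contains elements of that factor of the form $q_i+O(|q|^2)$, for every $i$. These generate $\mathcal J^\nu$. Hence $\mathcal A=\mathcal J$, and $W$ is a submodule of $\mathcal M$.

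Finally, the vectors $X_g^\nu(0)$ span $\mathbb R^{m_\nu}$. Indeed, if $c\cdot X_g^\nu(0)=0$ for all $g$, then (2), (H1) and analyticity give $\sum c_i\hat u^i(0)=0$. Then $c\cdot\pi_0v=0$ for all $v\in\mathcal V_0^\nu$, so $c=0$. A matrix over $\mathcal J^\nu$ with invertible constant term is invertible. Therefore $W$ contains $(\mathcal J^\nu)^{m_\nu}$ for every $\nu$. ∎

We obtain (H2) by maximizing the rank of $A$ over a class of domains.

**Lemma 9.** *Let $A_\varepsilon:\mathcal G\to\mathcal M$ be linear maps with $\operatorname{rank}A_\varepsilon\le\operatorname{rank}A$ and $A_\varepsilon g=Ag+\varepsilon A'g+o(\varepsilon)$ for each $g$. Then the ranks are equal for small $\varepsilon$. If $P$ annihilates $W$ and $Ag=0$, then $PA'g=0$. Moreover, there are*
$$P_\varepsilon=P+\varepsilon P'+o(\varepsilon),\qquad g_\varepsilon=g+\varepsilon g'+o(\varepsilon),$$
*with $g_\varepsilon$ in a fixed finite-dimensional space, such that $P_\varepsilon A_\varepsilon=0$ and $A_\varepsilon g_\varepsilon=0$.*

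*Proof.* Choose $g_i$ so that the $Ag_i$ form a basis of $W$. For small $\varepsilon$, the $A_\varepsilon g_i$ are independent, hence a basis of the range of $A_\varepsilon$. By Cramer's rule, $A_\varepsilon g=\sum c_i(\varepsilon)A_\varepsilon g_i$ with $c_i=\varepsilon c_i'+o(\varepsilon)$. Thus $A'g\in W$. Take $g_\varepsilon=g-\sum c_ig_i$, and let $P_\varepsilon$ be the orthogonal projection of $P$ onto the annihilator of the $A_\varepsilon g_i$. ∎

### 4.2. Planar channels

Formula (3) gives information only about products of stresses at the same wall point, whereas (H2) involves two independent points. Moffatt's corner modes [15] supply the missing information.

**Lemma 10.** *For all but countably many $\Theta\in(0,\pi)$, the following holds. Let $v_1,\dots,v_p$ be linearly independent $H^1$ Stokes flows in a bounded sector of opening $\Theta$, vanishing on both sides. Their wall shear stresses $f_i$ tend to zero at the vertex and do not vanish identically on any segment of a side. The products $f_if_j$, $i\le j$, are linearly independent on the union of the two sides.*

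The proof is in Appendix A.2.

**Proposition 11.** *There is an admissible channel for which every element of $\mathcal M$ equals $[X_g]$ for some smooth tangential $g$. If $\Omega_0$ is straight, its walls can be graphs with slopes less than $1/20$ in absolute value.*

*Proof.* Fix $\Theta$ as in Lemma 10. Let $\mathcal O$ be the class of domains satisfying the admissibility conditions, with walls that are smooth except for one vertex on $\Gamma^-$, near which the domain is a sector of opening $\Theta$. A small modification of $\Omega_0$ shows that $\mathcal O$ is nonempty. In the straight case, take $\Theta$ close to $\pi$ and include the slope bound in the definition.

For $\Omega\in\mathcal O$, let $W(\Omega)$ be the space of all $[X_g]$ with $g$ smooth, tangential, and compactly supported in $\Gamma^-$ minus the vertex. Choose $\Omega$ to maximize the integer $\dim W(\Omega)$.

Let $S=\{r<2R\}$ be a small sector at the vertex. Let $\mathcal G$ consist of the smooth tangential velocities compactly supported in the part $R<r<2R$ of one side. Lemma 10 gives (H1). Also $W=W(\Omega)$. Indeed, if $P$ annihilates $W$, the flow $P[\hat u]$ vanishes in $S$ by (2) and (H1). It then vanishes in a collar of $\Gamma^-$, so $P$ annihilates $W(\Omega)$.

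Let $P$ annihilate $W$ and let $Ag=0$. Deform $\Omega$ by the flow of $\theta=\nabla^\perp\varphi$, with $\varphi$ supported near a wall point at which $0<r<R$. This preserves area and stays in $\mathcal O$ for small times. Lemma 9 and (3) give
$$\int_\Gamma P[f_s\hat f_s]\,\partial_s\varphi=0.$$
Thus $P[f_s\hat f_s]$ is constant on each side for $r<R$. It tends to zero at the vertex, so it vanishes.

The Taylor coefficients of $u_g$ and $\hat u$, for all the loads, span a finite-dimensional space of no-slip flows in $\{r<R\}$. In a basis $v_i$ of this space, write
$$P[\hat u(x)\otimes u_g(y)]=\sum c_{ij}\,v_i(x)\otimes v_j(y).$$
We have shown that $\sum c_{ij}f_if_j=0$. By Lemma 10, $c_{ij}+c_{ji}=0$. Hence $B=0$ near the vertex, and by analyticity on $S\times S$. Proposition 8 gives $W=\mathcal M$.

Choose finitely many $g_i\in\mathcal G$ whose images form a basis of $\mathcal M$. Round off the vertex, and restore the area by a small change of $\Gamma^+$. By Lemma 6, the $[X_{g_i}]$ remain a basis if these changes are small enough. ∎

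### 4.3. Three-dimensional containers

Take $U$ so small that $\overline U$ misses the loads and $\Omega_0\cap U$ is a deformed half-ball. Let $\mathcal G$ be the space of smooth zero-flux velocities compactly supported in $\partial\Omega_0\cap U$. For a container $\Omega$ of the form described in Theorem 2, set $S=\Omega\cap U$.

Let $G_q(x,y)$ be the Green tensor of the form $a$ on $\mathcal V_q$. For $x,y\in S$, it differs from the Oseen tensor
$$O(z)=\frac{|z|^2I+z\otimes z}{8\pi|z|^3},\qquad z=x-y,$$
by a regular Stokes flow in $x$ that depends smoothly on $q$. The next lemma is the topological sensitivity formula (compare [7]) in the presence of free particles. It is proved in Appendix A.3.

**Lemma 12.** *Let $y\in S$, and let $Q$ be a closed ellipsoid centered at $0$ with translational resistance matrix $M$. In $\Omega_\varepsilon=\Omega\setminus(y+\varepsilon Q)$,*
$$X_g^\varepsilon=X_g+\varepsilon\,\hat u(y)\cdot Mu_g(y)+o(\varepsilon),\qquad v^\varepsilon(x)=v(x)-\varepsilon\,G_q(x,y)Mv(y)+o(\varepsilon),$$
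*where $v$ is $u_g$ or $\hat u^i$ and $x\in S\setminus\{y\}$. The expansions hold with all $q$-derivatives.*

**Proposition 13.** *If $\Omega$ maximizes $\dim W$ among these containers, then $W=\mathcal M$.*

*Proof.* A flow as in (H1) has zero velocity on $\partial\Omega_0\cap U$, and zero traction there after the pressure is shifted by a constant. Its extension by zero across this patch is a Stokes flow, so it vanishes. This proves (H1).

Let $P$ annihilate $W$ and let $Ag=0$. Lemmas 9 and 12 give $\operatorname{tr}(MB(y,y))=0$. The resistance matrices of balls and spheroids span the symmetric matrices, and $B(y,y)$ is symmetric. Therefore
$$B(y,y)=0\qquad\text{for all }y\in S.\tag{6}$$

For small $\varepsilon$, the container $\Omega_\varepsilon$ also has maximal rank. Apply (6) to it at a point $x\ne y$, with $P_\varepsilon,g_\varepsilon$ from Lemma 9, and take the coefficient of $\varepsilon$. The contributions of $P'$, $g'$ and the regular part of $G_q$ are analytic in $x$ near $y$. The remaining contribution is $-(C+C^T)$, where
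$$C(x)=O(x-y)\,M\,B(y,x).$$
Hence $C+C^T$ extends analytically across $x=y$. By the formula for $O$, so does $|x-y|^3(C+C^T)$. Restriction to lines through $y$ shows that this is possible only if $C+C^T=0$ near $y$, and hence on $S\setminus\{y\}$.

This identity is linear in $M$, so it holds for $M=e\otimes e$ with any $e\ne0$. It then says that the symmetrized tensor product of $O(x-y)e\ne0$ and $B(y,x)^Te$ vanishes. Thus $B(y,x)=0$. This proves (H2), and Proposition 8 applies. ∎

## 5. Realization by peristaltic waves

### 5.1. Corrugations with effective slip of either sign

For $0\le b\le0.7$, consider
$$F_b(w)=w-2ib\,e^{iw}-\tfrac i2b^2e^{2iw},\qquad w=t+i\xi,\quad\xi\ge0.$$
As for Crapper's waves [4], the derivative is a perfect square: $F_b'=(1+be^{iw})^2$. Since $|\arg F_b'|\le2\arcsin b<\pi/2$, the map $y_1+iy_2=F_b(w)$ is conformal onto the region above a smooth $2\pi$-periodic graph $y_2=H_b(y_1)$. On $\xi=0$,
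$$|F_b'|=1+b^2+2b\cos t,$$
so one period of the graph has length $2\pi(1+b^2)$.

We solve the Stokes problem with unit tangential speed on this graph. Set
$$\chi_b=y_2\,(\alpha+\beta e^{-\xi}\cos t)+\varphi_0,\qquad y_2=\xi-2be^{-\xi}\cos t-\tfrac12b^2e^{-2\xi}\cos2t,$$
where $\varphi_0$ is the bounded periodic harmonic function that makes $\chi_b=0$ on $\xi=0$. Then $\chi_b$ is biharmonic in $y$. Expanding the trigonometric polynomials gives
$$\partial_\xi\chi_b|_{\xi=0}=\alpha+2b\beta+(1+b^2/2)\beta\cos t.$$
The inward normal derivative of $\chi_b$ is one exactly when this equals $|F_b'|$, that is, when
$$\beta=\frac{4b}{2+b^2},\qquad\alpha=\alpha(b):=\frac{2-5b^2+b^4}{2+b^2}.\tag{7}$$
As $y_2\to\infty$, the function $\chi_b-\alpha(b)y_2$ tends to a constant. The error and all its derivatives, including those in $b$, are $O(e^{-y_2/2})$. Thus $\alpha(b)$ is the effective slip.

For small $b$, we have $(1+b^2)\alpha=1-2b^2+O(b^4)$, in agreement with Taylor's sheet of amplitude $2b$ [22]. What we need is that $\alpha$ has a simple zero at
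$$b_*=\big((5-\sqrt{17})/2\big)^{1/2}\approx0.662.$$

Now let $\Omega$ be a channel and $b:\Gamma\to[0,0.7]$ a smooth function. Near each wall, use the arclength $s$ along $\tau$ and the signed distance $z$ into $\Omega$. For large integers $j$, let $\Omega_j$ have the walls
$$z=\varepsilon\big(H_{b(s)}(s/\varepsilon)+c\big),\qquad\varepsilon=\frac{\ell^\pm}{2\pi j}.\tag{8}$$
On each wall, $c$ is the constant for which the area is unchanged. By monotonicity it is unique, bounded, and continuous in $b$.

**Lemma 14.** *The wall lengths of $\Omega_j$ converge to $\bar\ell^\pm=\int_{\Gamma^\pm}(1+b^2)\,ds$. The particle-free peristaltic flows in $\Omega_j$ converge in $H^1_{\rm loc}(\Omega)$ to the particle-free flow with boundary velocity $\bar\ell^\pm\alpha(b)\tau$. The convergence is uniform for $b$ in bounded subsets of $C^\infty$.*

The proof, a boundary-layer argument in the manner of [9], is in Appendix A.4.

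### 5.2. Proofs of the main results

*Proof of Theorem 2.* The first statement is Proposition 13. For the second, approximate $Z^\nu$ in $C^k$ by polynomials $Y^\nu=\sum_{l=0}^{k'}Y_l^\nu$, where $Y_l^\nu$ is homogeneous of degree $l$ and $k'\ge k$. Proposition 13 at order $k'$ gives velocities $g_l$ with $X_{g_l}^\nu=Y_l^\nu+O(|q|^{k'+1})$. For $g=\sum_l\delta^{1-l}g_l$, Taylor's theorem yields
$$\delta^{-1}X_g^\nu(\delta\,\cdot)=Y^\nu+O(\delta)\quad\text{in }C^k\text{ on the unit ball}.\tag{9}$$
Take $\delta$ small. ∎

*Proof of Theorem 1.* Take $\Omega$ from Proposition 11. Choose a finite-dimensional space $\mathcal G_1$ of tangential velocities on which $A$ is an isomorphism onto $\mathcal M$.

For $g$ in a small closed ball $\mathcal B\subset\mathcal G_1$ centered at $0$, we solve on each wall
$$b=\alpha^{-1}(g\cdot\tau/\bar\ell^\pm),\qquad\bar\ell^\pm=\int_{\Gamma^\pm}(1+b^2)\,ds,$$
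using the local inverse of $\alpha$ near $b_*$. The implicit function theorem applies, because at $g=0$ the first equation gives $b=b_*$ whatever the value of $\bar\ell^\pm$.

Let $\Omega_j(g)$ be the corresponding channels (8). They are admissible for large $j$. By Lemmas 14 and 6,
$$X^\nu_{\Omega_j(g)}\to X^\nu_g\quad\text{in }C^\infty\text{ near }0,\text{ uniformly for }g\in\mathcal B.\tag{10}$$
Uniformity follows by applying the lemmas along convergent sequences in $\mathcal B$.

For fixed $j$, the walls depend continuously on $g$ in $C^\infty$, so $A_j(g):=[X_{\Omega_j(g)}]$ is continuous. If $\kappa A^{-1}[Y]\in\frac12\mathcal B$ and $j$ is large, the map
$$g\mapsto g-A^{-1}\big(A_j(g)-\kappa[Y]\big)$$
sends $\mathcal B$ into itself. Brouwer's theorem gives $g$ with $A_j(g)=\kappa[Y]$. This proves (a).

For (b), work at order $k'$ and construct $g\in\mathcal G_1$ satisfying (9). Fix $\delta$ small, and then $\kappa$ so small that $\kappa g\in\mathcal B$. By (10), the channel $\Omega_j(\kappa g)$ has the required property for large $j$.

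In the straight case, note that $2\arcsin b_*+\arctan(1/20)<\pi/2$. For small $\mathcal B$ and large $j$, the tangents of the corrugated walls are therefore never vertical, and the walls are graphs. ∎

## 6. Conclusions

Linearity, reversibility and incompressibility place no local finite-order restriction on the motion of smooth, non-touching rigid particles in steady confined Stokes flow, once the boundary may be designed. In the plane, one inextensible traveling wave provides enough freedom, up to a change of time scale. For the optimization problem of [2], transport at the wave speed is therefore feasible for any load that fits in a channel of the given volume. It remains feasible when exponential stability is added as a constraint.

Our construction is not quantitative. It gives no lower bound on the basin or rate of attraction, and no upper bound on the dissipation. Determining the least power needed for a prescribed basin and rate is a natural next problem.

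## Appendix A. Proofs

### A.1. Proofs of Lemmas 5 and 6

Choose a smooth family of diffeomorphisms $\Phi_q$, with $\Phi_0$ the identity, that equal the identity outside $K$ and move a neighborhood of each particle rigidly to its new position. The Piola transform
$$T_qv=\big((\det\nabla\Phi_q)^{-1}\nabla\Phi_q\,v\big)\circ\Phi_q^{-1}$$
maps $\mathcal V_0$ onto $\mathcal V_q$. Put $a_q=a(T_q\cdot,T_q\cdot)$. Then $a_q-a$ is a smooth family of forms on $H^1(K)$ that vanishes at $q=0$. The field $w=T_q^{-1}u_g(q)-u_g(0)\in\mathcal V_0$ solves
$$a_q(w,v)=(a-a_q)(u_g(0),v)\qquad\forall v\in\mathcal V_0.$$
The field $T_q^{-1}\hat u$ solves the same equation with right-hand side $-\pi_qT_qv$. The Korn and Poincaré inequalities on $H_0^1$ make $a_q$ uniformly coercive. Differentiating these equations proves Lemma 5.

For Lemma 6, extend fields by zero. Since $\Omega$ is Lipschitz, two facts hold. First, weak $H^1$ limits of divergence-free fields in $H_0^1(\Omega_j)$ belong to $H_0^1(\Omega)$. Second, every divergence-free field in $H_0^1(\Omega)$ is a strong limit of compactly supported ones that agree with it on $K$, and these belong to $H_0^1(\Omega_j)$ for large $j$. The orthogonal projections onto these spaces therefore converge strongly. Applying them to a fixed lifting of $g$ proves the last assertion of the lemma.

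Let $u_j^0$ and $u^0$ be the particle-free flows. The difference $w_j=u_{g_j}(q)-u_j^0$ has the least energy among divergence-free fields in $H_0^1(\Omega_j)$ with $D[w_j]=-D[u_j^0]$ on $\omega(q)$. The field $w=u_g(q)-u^0$ is characterized in the same way.

Approximate $w$ as above, and add a divergence-free cutoff of $u^0-u_j^0$ near the particles. This gives $\limsup a(w_j,w_j)\le a(w,w)$. Every weak limit of $w_j$ competes with $w$, so $w_j\to w$. Hence $X_{g_j}(q)\to X_g(q)$ for each small $q$. The bounds of Lemma 5 upgrade this to $C^\infty$ convergence. ∎

### A.2. Proof of Lemma 10

**Corner expansion.** Use polar coordinates with $|\vartheta|<\Theta/2$. The stream function $\psi\in H^2$ of a no-slip flow is biharmonic and clamped on both sides. Consider the roots of
$$\sin(\lambda\Theta)=\varsigma\lambda\sin\Theta,\qquad\varsigma=\pm1,\quad\operatorname{Re}\lambda>1.\tag{11}$$
Put $z=\lambda\Theta$ and $\beta_0=\sin\Theta/\Theta$. A multiple root satisfies $\tan z=z$ and $\cos z=\pm\beta_0$. This happens for only countably many $\Theta$, which we exclude.

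We use the following standard result [11, 12]. For $\Theta<\pi$ and simple roots, $\psi$ has an asymptotic expansion to all orders,
$$\psi\sim\sum_\lambda c_\lambda r^{\lambda+1}\phi_\lambda(\vartheta)\qquad(r\to0),$$
which may be differentiated termwise. The sum runs over the roots (11), of which each vertical strip contains finitely many. The nonzero clamped profile is $\phi_\lambda=\phi_++\phi_-$. Here $\phi_\pm$ is a multiple of $\sin((\lambda\pm1)\vartheta)$ if $\varsigma=1$, and of $\cos((\lambda\pm1)\vartheta)$ if $\varsigma=-1$.

Up to sign, the wall shear is $\Delta\psi$. For one mode it equals
$$r^{\lambda-1}\phi_\lambda''(\pm\Theta/2)=-4\lambda\,r^{\lambda-1}\phi_+(\pm\Theta/2).$$
This is nonzero. Otherwise $\phi_+$ and $\phi_-$ would both vanish at $\Theta/2$. Neither is identically zero, since the other would then have zero Cauchy data. The numbers $(\lambda\pm1)\Theta/2$ would thus both be zeros of the sine, or both of the cosine. This is impossible because they differ by $\Theta\in(0,\pi)$.

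**The coefficients determine the flow.** Suppose that all $c_\lambda$ vanish, and scale the sector to have radius greater than one. Then
$$\tilde\psi(\lambda,\vartheta)=\int_0^1r^{-\lambda-2}\psi(r,\vartheta)\,dr$$
is entire in $\lambda$ and clamped at $\vartheta=\pm\Theta/2$. Integration by parts shows that
$$\big(\partial_\vartheta^2+(\lambda+1)^2\big)\big(\partial_\vartheta^2+(\lambda-1)^2\big)\tilde\psi$$
is a polynomial in $\lambda$ with smooth coefficients in $\vartheta$. By variation of constants and Cramer's rule, $\tilde\psi(\cdot,\vartheta)$ is a quotient of entire functions of exponential type. An entire quotient of such functions is itself of exponential type [13].

By the Paley–Wiener theorem, $t\mapsto e^t\psi(e^{-t},\vartheta)$, $t>0$, has bounded support. Thus $\psi$ vanishes near the vertex on each ray, and $\psi=0$ by analyticity.

The shear tends to zero at the vertex because $\operatorname{Re}\lambda>1$. It is analytic along each straight side. If it vanishes on a segment, it therefore vanishes on that side, so all $c_\lambda=0$ and $\psi=0$.

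**Sums of exponents.** We claim that, for four roots,
$$\lambda_1+\lambda_2=\lambda_3+\lambda_4\ \text{ and }\ \varsigma_1\varsigma_2=\varsigma_3\varsigma_4\quad\Longrightarrow\quad\{\lambda_1,\lambda_2\}=\{\lambda_3,\lambda_4\}.\tag{12}$$
Set $w_j=\varsigma_je^{iz_j}$. Equation (11) reads $w_j-w_j^{-1}=2i\beta_0z_j$. The hypotheses give $w_1w_2=w_3w_4=:w_0$, and
$$(w_1+w_2)(1-w_0^{-1})=2i\beta_0(z_1+z_2)=(w_3+w_4)(1-w_0^{-1}).$$
The middle term is nonzero. The two pairs of $w$'s thus have equal sums and equal products, so they coincide. Since $w_j$ determines $z_j$, (12) follows.

**Independence of the products.** Order complex numbers by real part and then by imaginary part. Independence of the products is unaffected by a complex change of basis of the $v_i$. Since the coefficients determine the flow, Gaussian elimination gives a basis with distinct leading exponents $\lambda_i$.

Suppose that $\sum_{i\le j}b_{ij}f_if_j=0$ nontrivially, and let $\lambda_*$ be the least value of $\lambda_i+\lambda_j$ with $b_{ij}\ne0$. Only leading terms contribute to the coefficient of $r^{\lambda_*-2}$. By (12), at most two pairs contribute. If there are two, one contribution is even and the other odd under exchange of the sides. The coefficient therefore cannot vanish on both sides, a contradiction. ∎

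### A.3. Proof of Lemma 12

For $v$ smooth and divergence-free near $y$, let $\Pi v$ be the element of $\mathcal V_q$ of least energy that equals $v$ on $y+\varepsilon Q$. Then $u_g^\varepsilon=u_g-\Pi u_g$ and $\hat u^\varepsilon=\hat u-\Pi\hat u$.

By scaling, the corresponding least energy in all of $\mathbb R^3$, without particles, is $\varepsilon\,v(y)\cdot Mv(y)+O(\varepsilon^2)$. This is a lower bound for $a(\Pi v,\Pi v)$. The whole-space minimizer and its gradient are $O(\varepsilon)$ at a fixed distance from $y$. A divergence-free cutoff there produces an element of $\mathcal V_q$ at an extra cost $O(\varepsilon^2)$. By polarization,
$$a(\Pi v,\Pi w)=\varepsilon\,w(y)\cdot Mv(y)+O\big(\varepsilon^2\|v\|_{C^1}\|w\|_{C^1}\big),$$
with norms taken near $y$. If $w\in\mathcal V_q$, the left-hand side equals $a(\Pi v,w)$, because $w-\Pi w$ vanishes on the obstacle.

Taking $w=\hat u^i$ and $v=u_g$ gives the expansion of $X_g^\varepsilon$. Next take for $w$ the flow driven by an arbitrary $L^2$ force supported near $x\ne y$. This gives the expansion of $\Pi v$ in $L^2$ near $x$, and then pointwise by interior estimates.

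The remainders are $O(\varepsilon^2)$ uniformly in $q$. By Lemma 5, their $q$-derivatives of every order are bounded. Interpolation shows that these derivatives are $o(\varepsilon)$. ∎

### A.4. Proof of Lemma 14

The lengths $\ell_j^\pm$ of the walls (8) converge to $\bar\ell^\pm$ by periodic averaging. Let $\psi$ be the stream function of the particle-free flow in $\Omega$ with data $\ell_j^\pm\alpha(b)\tau$. Extend it and its periodic pressure smoothly across $\Gamma$, with bounds independent of $j$. It suffices to compare the flow in $\Omega_j$ with this one.

We describe the construction near one wall, normalizing the sign and additive constant so that $\psi=\ell_j\alpha(b(s))z+z^2\psi_2(s,z)$ with $\psi_2$ smooth. Write
$$\chi_b(y)=\alpha(b)(y_2+c)+c_b+\chi_b^0(y),$$
where $\chi_b^0$ decays exponentially. With a fixed cutoff $\zeta$ equal to one near $0$, set
$$\psi_j=\psi+\varepsilon\ell_j\,\zeta(z)\big(c_{b(s)}+\chi^0_{b(s)}(y)\big),\qquad y=(s/\varepsilon,\ z/\varepsilon-c),$$
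and add the analogous term at the other wall.

**Boundary error.** Near the corrugated wall, $\psi_j=\varepsilon\ell_j\chi_{b(s)}(y)+z^2\psi_2$. Its boundary value $e_0(s)$ is $O(\varepsilon^2)$. Its $z$-derivative differs from the one required by (1) by $e_1(s)=O(\varepsilon)$. Each $s$-derivative of these errors costs a factor $\varepsilon^{-1}$.

Put $d=z-\varepsilon(H_{b(s)}(s/\varepsilon)+c)$. Subtracting $\zeta(d/\varepsilon)(e_0+de_1)$ makes the boundary velocity exact. This correction has bounded Hessian and is supported in a layer of width $O(\varepsilon)$, so its $H^2$ norm is $O(\varepsilon^{1/2})$.

**Interior error.** Let $\phi$ be the difference between the corrected function and the exact stream function in $\Omega_j$. Then $\nabla\phi=0$ on the walls. The weak formulation gives
$$\|\nabla^2\phi\|_2^2\le\Big|\int_{\Omega_j}\nabla^2\psi_j:\nabla^2\phi\Big|+C\varepsilon^{1/2}\|\nabla^2\phi\|_2.$$
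Each of the three parts of $\psi_j$ contributes at most $C\varepsilon^{1/2}\|\nabla^2\phi\|_2$ to the integral, for the following reasons.

- The Stokes residual of the extension of $\psi$ is bounded and supported in $\Omega_j\setminus\Omega$, which has area $O(\varepsilon)$.
- The term containing $c_b$ is $O(\varepsilon)$ in $H^2$.
- Since $\Delta_y^2\chi_b^0=0$, the terms of order $\varepsilon^{-3}$ in $\Delta^2(\varepsilon\zeta\chi_b^0)$ cancel, and the remainder is bounded by $C\varepsilon^{-2}e^{-d/(4\varepsilon)}$. Integrate by parts against $\phi-\phi_\Gamma$, where $\phi_\Gamma$ is the constant value of $\phi$ on this wall. Hardy's inequality along the lines $s=\text{const}$ gives $\|(\phi-\phi_\Gamma)/d^2\|_2\le C\|\nabla^2\phi\|_2$ in the collar, while $\|d^2\varepsilon^{-2}e^{-d/(4\varepsilon)}\|_2=O(\varepsilon^{1/2})$.

Hence $\|\nabla^2\phi\|_2=O(\varepsilon^{1/2})$, and Poincaré's inequality controls $\nabla\phi$. All correctors tend to zero on compact subsets of $\Omega$. The constants involve only finitely many derivatives of $b$, which gives the stated uniformity. ∎
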